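\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newcounter{hyp}
\newenvironment{hyp}{\refstepcounter{hyp}\begin{itemize}\item[\textbf{H\arabic{hyp}}]}{\end{itemize}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}

\title{A Short Proof of the PAC-Bayesian Reconstruction Bound for\\
Time Series Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational autoencoders for time series often encode a trajectory as a latent Markov chain. Hashimoto-Cullen, Agoua, Guedj and Le Corff recently established a PAC-Bayesian bound on the reconstruction risk of such models. We give a half-page proof of their main result, with the same constants, valid simultaneously for all encoders. The total distance between the marginals of two latent chains is at most a fixed fraction of itself plus the total perturbation of the kernels. This inequality comes from a one-line identity, and it replaces the telescoping expansion, the Dobrushin coefficients and the geometric summation of the original proof. The same argument covers Gaussian encoders with bounded means, which the original assumptions exclude.
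\end{abstract}

\section{Introduction}
\label{sec:intro}
A model that compresses time series is useful only if it can also reconstruct series that it has not seen. For Variational Autoencoders \citep[VAEs,][]{kingma}, PAC-Bayesian theory is a natural way to measure this ability, since its bounds involve the two terms of the training objective: an empirical loss and a divergence from a prior. Guarantees of this kind were obtained for static data by \citet{cherief} and \citet{mbacke}.

\citet{source} treat sequential data, with an encoder that is an inhomogeneous Markov chain run backwards in time. Their main result, Proposition~3 of that paper, bounds the generalisation gap by the usual PAC-Bayesian terms plus a time average of the sensitivities of the transition kernels. The main work in its proof is to compare the chains that encode two different series. Each marginal is handled separately, by following the perturbation of every kernel through all the transitions that come after it.

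This bookkeeping can be avoided. An additive loss only requires control of the sum $U$, over time, of the distances between the marginals, and a single transition is enough to show that
\[
U\leq \rho\, U+(\text{total perturbation of the kernels}),\qquad \rho<1 .
\]
Solving for $U$ gives exactly the required term.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove \citet[Proposition~3]{source} in full, uniformly over encoders. The proof uses Jensen's inequality, Markov's inequality and Hoeffding's lemma once each, and quotes no result on Markov chains or PAC-Bayesian bounds.
\item With two substitutions, the same proof weakens the mixing assumption and halves the structural term when the per-step losses are nonnegative. The resulting constant is optimal.
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:background} fixes notation and traces the ideas that we use. Section~\ref{sec:main} states the bound, compares the proofs and gives two applications, and Section~\ref{sec:conclusion} concludes. The whole proof of the bound is in Appendix~\ref{app:proof}.

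\section{Background and Related Works}
\label{sec:background}
We write $\pi[f]$ for the integral of $f$ under a distribution $\pi$. The Kullback--Leibler divergence is $\kl(\pi\|p)=\pi[\log(\rmd\pi/\rmd p)]$ if $\pi\ll p$, and $+\infty$ otherwise. The letters $x,y\in\R^{T\times d}$ denote entire time series. The latent state space $\mathsf Z$ carries a $\sigma$-finite measure $\rmd z$, such as the Lebesgue or counting measure, to which densities and the norm $\|\cdot\|_1$ refer. All functions are jointly measurable in their arguments.

\paragraph{Variational Autoencoders.}
The sample $x^1,\dots,x^n$ consists of independent series with law $\mathcal D$, and $\E$ denotes integration over a fresh series $X\sim\mathcal D$. An encoder $q$ assigns to each series $x$ a distribution $q_x$ on latent paths $\bz=(z_1,\dots,z_T)\in\mathsf Z^T$. The decoder enters only through a reconstruction loss $\ell(\bz,x)$. As in \citet{mbacke} and \citet{source}, it is chosen independently of the sample, so we omit its parameter. The risk and the empirical risk are
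\[
\risk(q)=\E\big[q_X[\ell(\cdot,X)]\big],\qquad
\widehat\risk_n(q)=\frac1n\sum_{i=1}^n q_{x^i}[\ell(\cdot,x^i)] .
\]

\paragraph{PAC-Bayes Bounds.}
The standard PAC-Bayesian argument combines the change of measure of \citet{dv} with Markov's inequality for an exponential moment; see \citet{catoni} and \citet{alquier}. \citet[Theorem~3.1]{mbacke} adapted it to encoders, by comparing $q_X$ with each $q_{x^i}$ and changing measure once per sample point. \citet{source} follow this plan, and so do we. The exponential moment is controlled by the lemma of \citet{hoeffding}: if $Y$ takes values in $[0,b]$, then
\begin{equation}
\label{eq:hoeffding}
\log\E\big[e^{\alpha(\E Y-Y)}\big]\leq \alpha^2b^2/8\qquad\text{for all }\alpha>0 .
\end{equation}
Indeed, the left-hand side and its derivative vanish at $\alpha=0$, and its second derivative is the variance of a law on $[0,b]$, hence at most $b^2/4$ \citep[Lemma~2.2]{blm}.

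\paragraph{Perturbation bounds for Markov chains.}
Backward Markovian encoders appear in \citet{campbell}, and their error on additive functionals is studied by \citet{chagneux}. For homogeneous chains, the effect of a change of kernel over a finite horizon has been bounded by telescoping \citep{mitrophanov,rudolf}, by coupling \citep[Theorem~5]{jma}, and by combining a one-step contraction with the triangle inequality \citep[Section~1.2]{jmb}.

We borrow two classical devices from this subject. The first goes back to Doeblin: when a kernel acts on a signed measure of mass zero, any part common to all its rows can be subtracted \citep[see][Chapter~2]{stroock}. The second is the usual comparison of two \emph{invariant} laws, in which their distance appears on both sides of an inequality and one rearranges \citep[see][Proposition~3]{jma}. Our chains are inhomogeneous and are not in equilibrium, but summation over time makes the same rearrangement available.

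\section{A PAC-Bayesian Bound for Markovian Encoders}
\label{sec:main}
We consider encoders with densities of the form
\begin{equation}
\label{eq:backward}
q_x(\bz)=q_{T,x}(z_T)\prod_{k=1}^{T-1}q_{k,x}(z_{k+1},z_k) ,
\end{equation}
where $q_{T,x}$ and $q_{k,x}(z,\cdot)$ are probability densities on $\mathsf Z$. The first assumption says that the chain mixes, and the second limits its dependence on the encoded series.

\begin{hyp}
\label{h:mix}
There are constants $0<\slo\leq\shi<\infty$ with $\slo\leq q_{k,x}(z,z')\leq\shi$ for all $k<T$ and all $x,z,z'$. Set $\rho=1-\slo/\shi$.
\end{hyp}

\begin{hyp}
\label{h:lip}
There are a constant $C>0$ and nonnegative functions $d_1,\dots,d_T$ such that, for all $k<T$ and all $x,y,z$,
\[
\|q_{T,x}-q_{T,y}\|_1\leq C d_T(x,y),\qquad
\|q_{k,x}(z,\cdot)-q_{k,y}(z,\cdot)\|_1\leq C d_k(x,y) .
\]
\end{hyp}

These are the assumptions of \citet{source}, with the uniform constants required in their Proposition~3. They state H\ref{h:lip} with bounded test functions; testing against the sign of the difference gives the form above.

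\begin{proposition}[Hashimoto-Cullen, Agoua, Guedj and Le Corff]
\label{prop:main}
Fix, independently of the sample, a prior $p$ on $\mathsf Z^T$ and a loss
\[
\ell(\bz,x)=\frac1T\sum_{k=1}^T\ell_k(z_k,x),\qquad 0\leq\ell\leq b,\qquad |\ell_k|\leq M .
\]
Let $\lambda>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$ over the sample, every encoder \eqref{eq:backward} for which H\ref{h:mix} and H\ref{h:lip} hold satisfies
\begin{equation}
\label{eq:main}
\risk(q)-\widehat\risk_n(q)\leq
\frac1\lambda\sum_{i=1}^n\kl(q_{x^i}\|p)
+\frac{CM}{nT(1-\rho)}\sum_{i=1}^n\sum_{k=1}^T\E\big[d_k(X,x^i)\big]
+\frac{\lambda b^2}{8n}+\frac{\log(1/\eta)}{\lambda} .
\end{equation}
Here $C$, $\rho$ and the functions $d_k$ may depend on the encoder.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The order of the quantifiers matters. The original statement does not say explicitly that the event is common to all encoders, although its proof gives this. For one encoder chosen in advance, $\widehat\risk_n(q)$ is an average of independent variables in $[0,b]$ with mean $\risk(q)$, and Hoeffding's inequality yields \eqref{eq:main} without its first two terms. We prove the simultaneous version, which applies to an encoder trained on the sample.

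\paragraph{Comparison with earlier arguments.}
To compare $q_x$ with $q_y$, \citet[Proposition~6 and Corollary~7]{source} exchange the kernels one at a time for each marginal, which produces $T(T+1)/2$ differences of hybrid chains. They bound each difference by a product of Dobrushin coefficients, estimate these coefficients with a lemma of \citet{cappe}, and reduce the double sum to geometric series. Quoting the general theorem of \citet{mbacke} would not save this work, because the comparison is its hypothesis. The perturbation theorems cited in Section~\ref{sec:background} concern homogeneous chains, and would first have to be proved again with kernels and errors that depend on time.

In our proof, the comparison consists of the identity \eqref{eq:identity} and its sum over time \eqref{eq:absorb}. No hybrid chain, coupling, ergodicity coefficient or power of $\rho$ appears. This is the main simplification. The remaining steps are the standard PAC-Bayesian ones. We carry them out for a single series and average at the end, which also removes the auxiliary space of $n$ latent paths used by \citet{mbacke} and \citet{source}.

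\paragraph{Upper bound under a weaker mixing condition.}
The proof uses H\ref{h:mix} only to subtract a common part from the rows of a kernel. That part need not be constant.

\begin{hyp}
\label{h:doeblin}
There are $\varepsilon\in(0,1]$ and a probability density $\nu$ with $q_{k,x}(z,z')\geq\varepsilon\nu(z')$ for all $k<T$ and all $x,z,z'$.
\end{hyp}

For $T\geq2$, H\ref{h:mix} forces the measure of $\mathsf Z$ to lie between $1/\shi$ and $1/\slo$, so it implies H\ref{h:doeblin} with $\nu$ uniform and $\varepsilon=1-\rho$.

\begin{corollary}
\label{cor:doeblin}
Proposition~\ref{prop:main} holds with H\ref{h:doeblin} in place of H\ref{h:mix} and $\varepsilon$ in place of $1-\rho$. If $0\leq\ell_k\leq M$ for all $k$, then $M$ can also be replaced by $M/2$ in \eqref{eq:main}.
\end{corollary}

\begin{proof}
In \eqref{eq:identity}, subtract $\varepsilon\nu(z')$ instead of $\slo$. The remaining kernel is nonnegative and each of its rows has mass $1-\varepsilon$, so \eqref{eq:absorb} holds with $1-\varepsilon$ in place of $\rho$. For the second claim, replace $\ell_k$ by $\ell_k-M/2$ in \eqref{eq:compare}, which is allowed since $\int u_k=0$.
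\end{proof}

\paragraph{Application to Gaussian encoders.}
\citet{source} note that their Gaussian mean-field and recurrent encoders violate H\ref{h:mix}. Let $\mathsf Z=\R^{d_\ell}$, and let the $k$th factor in \eqref{eq:backward} be Gaussian with covariance $s^2I$ and mean $\mu_k(z,x)$, where $\mu_T$ does not depend on $z$. Suppose that $\|\mu_k\|\leq B$ and $\|\mu_k(z,x)-\mu_k(z,y)\|\leq Kd_k(x,y)$. Pinsker's inequality $\|\pi-\pi'\|_1^2\leq2\kl(\pi\|\pi')$ gives H\ref{h:lip} with $C=K/s$. Moreover,
\[
q_{k,x}(z,z')\geq(2\pi s^2)^{-d_\ell/2}\exp\Big(-\frac{(\|z'\|+B)^2}{2s^2}\Big) ,
\]
so H\ref{h:doeblin} holds with $\varepsilon$ the integral of the right-hand side, which does not depend on $T$. Corollary~\ref{cor:doeblin} therefore covers these encoders.

\paragraph{Application to a two-state encoder.}
The factor $1/2$ in Corollary~\ref{cor:doeblin} cannot be lowered. The example is a variant of that in \citet[Section~4]{jma}. Let $\mathcal D$ be atomless, $\mathsf Z=\{0,1\}$ and $\ell_k(z,x)=z$, so that $b=M=1$. For $\sigma>0$ and $0<\delta<1-2\sigma$, let $p$ and $p'$ be the laws of the stationary backward chains with transition matrices
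\[
\begin{pmatrix}1-\sigma&\sigma\\ \sigma+\delta&1-\sigma-\delta\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1-\sigma-\delta&\sigma+\delta\\ \sigma&1-\sigma\end{pmatrix}.
\]
Their marginals give the state $1$ the masses $\sigma/(2\sigma+\delta)$ and $(\sigma+\delta)/(2\sigma+\delta)$. Set $q_x=p$ if $x$ belongs to the sample and $q_x=p'$ otherwise. Then H\ref{h:lip} and H\ref{h:doeblin} hold with $\varepsilon=2\sigma$, $C=1$, $d_T=2$ and $d_k=2\delta$ for $k<T$. For every sample, the divergences in \eqref{eq:main} vanish and $\risk(q)-\widehat\risk_n(q)=\delta/(\varepsilon+\delta)$.

Suppose that the corollary held with a factor $\kappa$ in place of $1/2$. Taking $\lambda=\sqrt n$ and letting $n,T\to\infty$ gives $\delta/(\varepsilon+\delta)\leq2\kappa\delta/\varepsilon$. Letting $\delta\to0$ shows that $\kappa\geq1/2$.

\section{Conclusion}
\label{sec:conclusion}
The reconstruction bound for Markovian encoders follows from one identity for consecutive marginals and the standard PAC-Bayesian argument. Summing over time makes it unnecessary to follow individual perturbations along the chain, and shows that a common minorant of the kernels is enough.

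The limitations of the original bound remain. The decoder is fixed independently of the sample, the structural term need not vanish as $n$ grows, and the divergences may grow with $T$. The two-state example shows that the second limitation cannot be removed without restricting the class of encoders.

\subsubsection*{Broader Impact Statement}
This note simplifies the proof of an existing guarantee. It involves no data or deployed system.

\appendix
\section{Proof of Proposition~\ref{prop:main}}
\label{app:proof}

\begin{proof}
\emph{Step 1: changing the encoded series.}
Fix an encoder and two series $x,y$. Let $m_{k,x}$ be the density of $z_k$ under $q_x$, and put $u_k=m_{k,x}-m_{k,y}$. For $k<T$, we have $m_{k,x}(z')=\int m_{k+1,x}(z)\,q_{k,x}(z,z')\,\rmd z$ and $\int u_{k+1}=0$, so
\begin{equation}
\label{eq:identity}
u_k(z')=\int u_{k+1}(z)\big\{q_{k,x}(z,z')-\slo\big\}\,\rmd z
+\int m_{k+1,y}(z)\big\{q_{k,x}(z,z')-q_{k,y}(z,z')\big\}\,\rmd z .
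\end{equation}
By H\ref{h:mix}, $0\leq q_{k,x}-\slo\leq\rho\,q_{k,x}$. Taking absolute values, integrating in $z'$ and using H\ref{h:lip} gives $\|u_k\|_1\leq\rho\|u_{k+1}\|_1+Cd_k(x,y)$. Also $\|u_T\|_1\leq Cd_T(x,y)$. Adding these $T$ inequalities shows that the finite number $U=\sum_{k=1}^T\|u_k\|_1$ satisfies
\begin{equation}
\label{eq:absorb}
U\leq\rho\,U+C\sum_{k=1}^Td_k(x,y) .
\end{equation}
Therefore
\begin{equation}
\label{eq:compare}
(q_x-q_y)[\ell(\cdot,x)]=\frac1T\sum_{k=1}^T\int u_k(z)\,\ell_k(z,x)\,\rmd z
\leq\frac{MU}{T}\leq\frac{CM}{T(1-\rho)}\sum_{k=1}^Td_k(x,y)=:D(x,y) .
\end{equation}
With $\bar\ell(\bz)=\E[\ell(\bz,X)]$, integration over $x\sim\mathcal D$ gives $\risk(q)\leq q_y[\bar\ell]+\E[D(X,y)]$.

\medskip\noindent\emph{Step 2: changing the measure.}
Put $\alpha=\lambda/n$, $g_y=\alpha\{\bar\ell-\ell(\cdot,y)\}$ and $W(y)=p[e^{g_y}]$. If $\kl(q_y\|p)<\infty$, let $r=\rmd q_y/\rmd p$, which is positive $q_y$-almost surely. By Jensen's inequality,
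\[
q_y[g_y]-\kl(q_y\|p)=q_y\big[\log(e^{g_y}/r)\big]\leq\log q_y\big[e^{g_y}/r\big]\leq\log W(y) .
\]
Together with Step~1, this shows that for every encoder and every $y$,
\begin{equation}
\label{eq:pointwise}
\risk(q)-q_y[\ell(\cdot,y)]\leq\E[D(X,y)]+\frac{\kl(q_y\|p)+\log W(y)}{\alpha} ,
\end{equation}
the case of infinite divergence being trivial.

\medskip\noindent\emph{Step 3: drawing the sample.}
Fubini's theorem and \eqref{eq:hoeffding} give $\E[W(X)]\leq e^{\alpha^2b^2/8}$. By independence and Markov's inequality applied to $\prod_iW(x^i)$, with probability at least $1-\eta$,
\[
\sum_{i=1}^n\log W(x^i)\leq\frac{n\alpha^2b^2}{8}+\log\frac1\eta .
\]
This event does not involve the encoder. On it, averaging \eqref{eq:pointwise} over $y=x^1,\dots,x^n$ and using $n\alpha=\lambda$ gives \eqref{eq:main}.
\end{proof}

\end{document}
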